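# How Much Receiver Cooperation Replaces Joint Source-Channel Coding over a Broadcast Channel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint source-channel coding and receiver cooperation both help in sending correlated sources losslessly over a discrete memoryless broadcast channel (BC). We ask how much cooperation makes joint coding unnecessary, so that a Gray–Wyner source code followed by a channel code suffices. For a given source and any fixed number of alternating turns, we find the exact region of additional conference rates that suffice on every BC with noisy cooperative links over which the source can be sent. For a given deterministic BC, we find the exact link capacities at which separation becomes optimal for all sources and all source-to-channel rates. For the Blackwell channel with one link, the threshold is the logarithm of the golden ratio. Both results use the capacity region of the deterministic BC with common and private messages and a conference in alternating turns, which we also determine.

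## I. Introduction

Han and Costa gave a joint source-channel code for correlated sources over a BC [1], whose analysis was amended by Kramer and Nair [2]. Such a code can outperform the separated architecture, in which a Gray–Wyner code [3] produces one common and two private messages for a channel code. The standard example is the Blackwell channel [2], [4, Sec. 14.2]. For sources that are independent given their common part, Kramer, Liang and Shamai found matching necessary and sufficient conditions on semi-deterministic channels [5].

Cooperation between the receivers was studied for independent messages by Dabora and Servetto [6]. For the deterministic BC, capacity results are available when cooperation is one-sided [7], [8], when the messages are private [9], and when the message sets are degraded [10]. Farsani and Yu [10] also give inner and outer bounds for three messages and two-sided cooperation. Bahrami, Razeghi, Monemizadeh and Hodtani [11] brought the two subjects together. They combined the Han–Costa code with estimate-and-forward over noisy cooperative links and obtained a sufficient condition for correlated sources.

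In their model, separation can fail when the links are absent, and it is optimal when they are large enough. This raises a question that, to our knowledge, has not been asked: *how much cooperation is needed to dispense with joint coding?* We answer it in two forms.

* *One source, all channels* (Theorem 2). We give a single-letter description of the additional conference rates, in $r$ alternating turns, with which separation succeeds wherever a joint code does. The answer compares a Wyner variable [12] with a protocol for common randomness [13]. It differs from Tyagi's minimum communication for a secret key of maximum rate [14].
* *One deterministic channel, all sources* (Theorem 3). We give an explicit necessary and sufficient condition on the two link capacities. It holds both for the one-round codes of [11] and for fully interactive codes.

The common tool is the three-message capacity region of the deterministic BC with an $r$-turn conference (Theorem 1).

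Several ingredients are borrowed. The code for Theorem 1 combines superposition, decode-and-forward and Marton's binning [15]. Its converse uses Kaspi's auxiliary variables [16], as in [14]. Treating a source-channel code as a channel is an idea found in [17], [18]. The vector $\mathbf t$ below and its additivity come from the tension region of [19]. The bipartite graph of a deterministic BC and its degrees are used for private messages in [20].

Section II contains the definitions, and Section III states the results and their special cases. Sections IV–VI contain the proofs, and Section VII concludes.

## II. Preliminaries and Definitions

*Notation:* Alphabets are finite, sources are memoryless, and logarithms are to base 2. The binary entropy function is $h_b$. In the typical set $T_\delta^{(n)}$, every letter frequency is within a factor $1\pm\delta$ of its probability. Vectors are compared componentwise. We write
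$$L(R)=(R_0+R_1,\;R_0+R_2,\;R_0+R_1+R_2),\qquad \mathbf h(S,T)=(H(S),H(T),H(ST)).$$

*Definition 1:* A *network* $\mathcal N$ is the model of [11]. It consists of a discrete memoryless BC $p(y_1,y_2|x)$ and two discrete memoryless links, all with independent noises. The link from receiver 1 to receiver 2 has output $Z_2$ and capacity $C_{12}$. The reverse link has output $Z_1$ and capacity $C_{21}$. At time $t$, the link input of receiver $i$ is a function of $(Y_i^{t-1},Z_i^{t-1})$. A code is *one-round* if this function depends only on $Y_i^{t-1}$.

The BC is *deterministic* if both outputs are functions of the input. We then identify $X$ with $(Y_1,Y_2)$.

*Definition 2:* A source $(S,T)$ is *admissible at rate* $\tau>0$ if there are codes that deliver $S^k$ to receiver 1 and $T^k$ to receiver 2 in $n_k$ uses, with $k/n_k\to\tau$ and error probability tending to zero.

*Definition 3:* An *$r$-turn conference* is held after the $n$ uses of $\mathcal N$ and before decoding. It uses two further discrete memoryless channels of positive capacity, possibly noiseless. Receiver 1 speaks in odd turns and receiver 2 in even turns. In turn $j$, the speaker sends a block of predetermined length, chosen from everything it has received, and the listener observes $V_j$. The cost $nc_j$ of the turn is its length times the capacity of the channel used. The conference has *rates* $(a,b)$ if
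$$\sum_{j\text{ odd}}c_j\le a,\qquad \sum_{j\text{ even}}c_j\le b. \tag{1}$$
Let $\mathcal C_r(\mathcal N;a,b)$ be the closed capacity region, under average error, for a common message of rate $R_0$ and private messages of rates $R_1,R_2$. Without a conference we write $\mathcal C(\mathcal N)$.

*Definition 4:* The Gray–Wyner region $\mathcal G(S,T)$ [3] is the closed set of triples that dominate
$$R_W=(I(ST;W),\,H(S|W),\,H(T|W))$$
for some $W$. One may take $|\mathcal W|\le|\mathcal S||\mathcal T|+2$. Note that
$$L(R_W)=\mathbf h(S,T)+\mathbf t(W),\qquad \mathbf t(W)=(I(T;W|S),\,I(S;W|T),\,I(S;T|W)). \tag{2}$$
We say that *separation is optimal for* $\mathcal N$ if $\tau\mathcal G(S,T)$ meets $\mathcal C(\mathcal N)$ for every source $(S,T)$ and every rate $\tau$ at which it is admissible.

*Definition 5:* A pair $(a,b)$, in bits per source symbol, is *$r$-sufficient* for $(S,T)$ if $\tau\mathcal G(S,T)$ meets $\mathcal C_r(\mathcal N;\tau a,\tau b)$ for every network $\mathcal N$ and every rate $\tau$ at which $(S,T)$ is admissible on $\mathcal N$.

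## III. Main Results

Let $X=(Y_1,Y_2)\sim p$. Put $(A_j,B_j)=(Y_1,Y_2)$ for odd $j$ and $(A_j,B_j)=(Y_2,Y_1)$ for even $j$. For auxiliary variables $U=(U_1,\dots,U_r)$ and numbers $c_j\ge0$ satisfying (1), let
$$\rho_j=\min\{I(U_j;A_j|U^{j-1}),\;I(U_j;B_j|U^{j-1})+c_j\},\qquad \rho=\sum_{j=1}^r\rho_j .$$
Define $\mathcal D_r(p;a,b)$ as the set of $R\ge0$ such that, for some such choice,
$$\begin{aligned}
R_0&\le\rho,\\
R_0+R_i&\le\rho+H(Y_i|U),\qquad i=1,2,\\
R_0+R_1+R_2&\le\rho+H(X|U).
\end{aligned}\tag{3}$$

**Theorem 1.** *If $\mathcal N$ is a deterministic BC with no links other than the conference, then*
$$\mathcal C_r(\mathcal N;a,b)=\bigcup_p\mathcal D_r(p;a,b).$$
*It suffices to take $|\mathcal U_j|\le|\mathcal X|+2r+1$.*

*Proof:* See Section IV.

Call $U=(U_1,\dots,U_r)$ an *$r$-turn protocol* on $(S,T)$ if $U_j\to(S,U^{j-1})\to T$ is a Markov chain for odd $j$, and $U_j\to(T,U^{j-1})\to S$ is one for even $j$.

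**Theorem 2.** *The pair $(a,b)$ is $r$-sufficient for $(S,T)$ if and only if there are an $r$-turn protocol $U$ and a variable $W$ with $S\to W\to T$ such that*
$$\begin{aligned}
I(S;W|T)&\le I(S;U|T)\le a,\\
I(T;W|S)&\le I(T;U|S)\le b,\\
I(ST;W)&\le I(ST;U).
\end{aligned}\tag{4}$$

*Proof:* See Section V.

The protocol need not produce $W$, and it need not make the sources conditionally independent. It only has to dominate $W$ in three information quantities. Let $\Gamma_r$ be the least value of $a+b$ allowed by (4). The following special cases illustrate the theorem.

1. *No additional cooperation:* The pair $(0,0)$ is sufficient exactly when $\mathbf t(W)=0$ for some $W$. Equivalently, $S$ and $T$ are independent given their Gács–Körner common part.

2. *One-sided conference:* If $b=0$ or $r=1$, the condition is $a\ge H(S^*|T)$, where $S^*=p_{T|S}(\cdot|S)$ is the minimal sufficient statistic. Indeed, the chains $W\to S\to T$ and $S\to W\to T$ give $p(t|s)=p(t|w)$ whenever $p(s,w)>0$, so $W$ determines $S^*$. Conversely, take $U_1=W=S^*$.

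3. *Wyner's and Tyagi's rates:* Let $C_{\rm W}$ be Wyner's common information. Let $R^r_{\rm SK}$ be the least $r$-turn communication rate for a secret key of maximum rate. By [14, Theorems 3 and 4], it is the minimum of $I(S;U|T)+I(T;U|S)$ over protocols with $S\to U\to T$. Adding the first two lines of (4) gives the lower bound below, and taking $W=U$ gives the upper bound:
$$C_{\rm W}-I(S;T)\le\Gamma_r\le R^r_{\rm SK}. \tag{5}$$

4. *Doubly symmetric binary source with crossover probability $1/4$:* Here $C_{\rm W}\approx0.6095$ [12], and $\Gamma_1=R^r_{\rm SK}=h_b(1/4)\approx0.811$ for all $r$ [14]. For $r\ge2$, let a fair coin included in $U_1$ decide whether $S$ or $T$ is revealed through a binary symmetric channel with crossover probability $0.076$. Then $I(ST;U)\approx0.612$ and $I(S;U|T)=I(T;U|S)\approx0.239$. Wyner's optimal variable has $I(S;W|T)=I(T;W|S)\approx0.210$. Hence $0.42<\Gamma_r<0.48$.

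5. *The most expensive sources:* For $r\ge2$, the choices $U=W=S$ and $U=W=T$ give $\Gamma_r\le H(ST)/2$. The constant $1/2$ is sharp. Take $(S,T)$ uniform on the orthogonal pairs in $\mathbb F_2^m\times\mathbb F_2^m$, so that $2m-1\le H(ST)\le2m$ and $I(S;T)\le1$. A product set of orthogonal pairs has at most $2^m$ elements. Thus $C_{\rm W}\ge m-1$, and (5) gives $\Gamma_r\ge m-2$.

We next fix a deterministic BC and let the source vary. Regard $\mathcal X$ as the edge set of a bipartite graph on $\mathcal Y_1$ and $\mathcal Y_2$ with no isolated vertices, and let $d(y)$ be the degree of $y$. For $0\le\lambda\le1$, let $H_\lambda$ denote entropy under
$$p_\lambda(y_1,y_2)\propto d(y_2)^{-\lambda},\qquad (y_1,y_2)\in\mathcal X .$$
Let $\lambda^*$ be the least $\lambda$ with $H_\lambda(Y_1|Y_2)\le C_{12}$, or $1$ if there is none. Define
$$\beta_{21}(C_{12})=\max_{0\le\lambda\le\lambda^*}H_\lambda(Y_2|Y_1),$$
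and define $\beta_{12}(C_{21})$ by exchanging the receivers.

**Theorem 3.** *For a deterministic BC with noisy cooperative links, separation is optimal if and only if at least one of the following holds:*

*(i) every connected component of the graph is complete bipartite;*

*(ii) $C_{21}\ge\beta_{21}(C_{12})$;*

*(iii) $C_{12}\ge\beta_{12}(C_{21})$.*

*The criterion is unchanged if the joint codes, the channel codes, or both are required to be one-round.*

*Proof:* See Section VI.

Two special cases can be evaluated at once.

1. *Biregular graphs:* Suppose that all vertices of $\mathcal Y_i$ have degree $d_i$ and that (i) fails. Then separation is optimal exactly when $C_{21}\ge\log d_1$ or $C_{12}\ge\log d_2$. One receiver must be able to learn the whole channel input.

2. *Blackwell channel:* For $\mathcal X=\{00,01,11\}$ we have $p_\lambda=(1-2u,u,u)$, where $u$ decreases from $1/3$ to $1/4$. Also $H_\lambda(Y_1|Y_2)=2u$ and $H_\lambda(Y_2|Y_1)=f(u)=(1-u)h_b\big(\tfrac{u}{1-u}\big)$. The concave function $f$ peaks at $u=(5-\sqrt5)/10$. Therefore
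$$\beta_{21}(c)=\beta_{12}(c)=\begin{cases}\log\frac{1+\sqrt5}{2},&c\le1-1/\sqrt5,\\ f(c/2),&1-1/\sqrt5\le c\le2/3,\\ 2/3,&c\ge2/3.\end{cases}$$
Equal links restore separation at exactly $2/3$ bit each. A single link does so at exactly $\log\frac{1+\sqrt5}{2}\approx0.694$ bit.

## IV. Proof of Theorem 1

We prove three statements, which give the theorem and are used again in Section V.

* **(P1)** Every triple in $\mathcal D_r(p;a,b)$ is approached by codes whose codewords all lie in $T^{(n)}_\delta(p)$, with $\delta$ as small as desired.
* **(P2)** The set of $(R,p,a,b)$ with $R\in\mathcal D_r(p;a,b)$ is closed.
* **(P3)** If a sequence of codes achieves $R$ with conference rates $(a,b)$, and its time-averaged input distributions converge to $p$, then $R\in\mathcal D_r(p;a,b)$.

### A. Encoding scheme

*Rate splitting:* Let $R$ satisfy (3). Choose $0\le R_i'\le\min\{R_i,H(Y_i|U)\}$ with the largest sum not exceeding $H(X|U)$. Since $H(X|U)\le H(Y_1|U)+H(Y_2|U)$, the remainder $R_0+R_1+R_2-R_1'-R_2'$ equals
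$$\max\{R_0,\;R_0+R_1-H(Y_1|U),\;R_0+R_2-H(Y_2|U),\;R_0+R_1+R_2-H(X|U)\}.$$
This is at most $\rho$. It therefore suffices to send common indices $m_1,\dots,m_r$ of rates $(1-\eta)\rho_j$ and private indices $m_i'$ of rates $(1-\eta)R_i'$, for arbitrary $\eta\in(0,1)$. Numbers of bits are rounded down.

*Generation of random codes:* For each $(m_1,\dots,m_j)$, draw a codeword $u_j^n$ letter by letter from $p(u_j|u^{j-1})$, conditionally on the codewords of its prefixes.

*Random partitioning:* Give each sequence $y_i^n$ an independent label $\sigma_i(y_i^n)$, uniform on the $N_i$ values of $m_i'$.

*Encoding at the transmitter:* Send an $x^n=(y_1^n,y_2^n)$ that is jointly typical with the selected $u_1^n,\dots,u_r^n$ and has $\sigma_i(y_i^n)=m_i'$ for $i=1,2$. If there is none, send a fixed typical sequence.

### B. Decoding scheme

Before turn $j$, both receivers know $m_1,\dots,m_{j-1}$. The speaker finds the unique $m_j$ whose codeword is jointly typical with the earlier codewords and its own channel output. Using a channel code, it sends the first $\lfloor n(1-\eta)c_j\rfloor$ bits of $m_j$, or all the bits if there are fewer. The listener performs the same test among the indices that begin with these bits. After turn $r$, receiver $i$ also outputs $\sigma_i(y_i^n)$.

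### C. Error events

*Encoding errors:* With probability tending to one, the selected codewords are jointly $\delta/2$-typical. Then at least $2^{n(H(X|U)-\epsilon)}$ sequences $x^n$ are jointly $\delta$-typical with them, where $\epsilon\to0$ as $\delta\to0$. At most $2^{n(H(X|Y_iU)+\epsilon)}$ of these share a given $y_i^n$.

Sequences that share neither output have independent labels. By Chebyshev's inequality, the probability that no sequence has the required labels is at most
$$(N_1N_2-1)\,2^{-n(H(X|U)-\epsilon)}+\sum_{i=1}^2(N_i-1)\,2^{-n(H(Y_i|U)-2\epsilon)}.$$
For small $\delta$, each term is zero or tends to zero.

*Decoding errors:* Given the first $j-1$ selected codewords, every wrong codeword in layer $j$ is independent of the transmitted sequence. Thus the packing lemma [4] applies. If $\rho_j=0$, there is nothing to decode. Otherwise the speaker succeeds because $(1-\eta)\rho_j<I(U_j;A_j|U^{j-1})$. If $\rho_j\le c_j$, the listener receives the whole index. Otherwise it succeeds because $(1-\eta)(\rho_j-c_j)<I(U_j;B_j|U^{j-1})$. The conference codes operate below capacity. This proves (P1).

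### D. Converse

*Cardinalities:* The bounds (3) depend on the joint law only through $p$, the $2r$ entropies $H(Y_i|U^j)$, and $H(X|U)$. By Carathéodory's theorem, these are preserved by a reweighting of $U_1$ that retains at most $|\mathcal X|+2r+1$ values. Repeat this for $U_2$ conditionally on each value of $U_1$, and so on. The retained values may be relabelled separately for each prefix. This proves the cardinality bound, and compactness gives (P2).

*Auxiliary variables:* Consider codes with vanishing error. Append to $V_r$ the last speaker's estimate of the common message. By Fano's inequality, this estimate has entropy $o(n)$ given the listener's observations. Hence, for every $j$,
$$\frac1nI(X^n;V_j|Y_i^nV^{j-1})\le\begin{cases}0,&i\text{ speaks in turn }j,\\ c_j+o(1),&i\text{ listens in turn }j.\end{cases}\tag{6}$$
Let $J$ be an independent uniform time index. Put
$$Y_i=Y_{i,J},\qquad Q=(J,Y_1^{J-1},Y_{2,J+1}^n),\qquad U_1=(Q,V_1),\qquad U_j=V_j\quad(j\ge2).$$
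For $0\le j\le r$, define
$$\phi_j=\frac1nI(X^n;Y_i^nV^j)-H(Y_i|QV^j)=\frac1nI(X^n;V^j)+\Big[\frac1nH(Y_i^n|V^j)-H(Y_i|QV^j)\Big]. \tag{7}$$
The bracket is nonnegative by the chain rule. It also has the same value for $i=1$ and $i=2$. This is the Csiszár–Körner identity, obtained by telescoping $H(Y_1^tY_{2,t+1}^n|V^j)$ over $t$.

*Bounding the increments:* We may therefore evaluate each increment at either receiver. For both values of $i$, we have $\phi_0\le I(Q;Y_i)$ and
$$\phi_j-\phi_{j-1}=\frac1nI(X^n;V_j|Y_i^nV^{j-1})+I(V_j;Y_i|QV^{j-1}).$$
By (6), $\phi_1\le\rho_1+o(1)$, and $\phi_j-\phi_{j-1}\le\rho_j+o(1)$ for $j\ge2$. Thus $\phi_r\le\rho+o(1)$.

*Bounding the rates:* Up to $o(1)$ terms, Fano's inequality and (7) give
$$\begin{aligned}
R_0&\le\tfrac1nI(X^n;V^r)\le\phi_r,\\
R_0+R_i&\le\tfrac1nI(X^n;Y_i^nV^r)=\phi_r+H(Y_i|U),\\
R_0+R_1+R_2&\le\tfrac1nH(X^n)=\tfrac1nI(X^n;Y_1^nV^r)+\tfrac1nH(Y_2^n|Y_1^nV^r)\\
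&\le\phi_r+H(Y_1|U)+H(Y_2|Y_1U).
\end{aligned}$$
Reducing the alphabets and passing to a convergent subsequence proves (P3). ∎

## V. Proof of Theorem 2

Let $p$ be the law of $(S,T)$. The *source channel* is the deterministic BC whose inputs are the pairs $(s,t)$ in the support of $p$ and whose outputs are $s$ and $t$. Write $\mathcal D=\mathcal D_r(p;a,b)$ and $\mathcal G=\mathcal G(S,T)$. We show that $(a,b)$ is $r$-sufficient exactly when $\mathcal G$ meets $\mathcal D$, and then evaluate this condition.

### A. Sufficiency

This direction follows at once from the next lemma.

**Lemma 1.** *If $(S,T)$ is admissible on $\mathcal N$ at rate $\tau$, then $\tau\mathcal D\subseteq\mathcal C_r(\mathcal N;\tau a,\tau b)$. If $a=b=0$ and the joint codes are one-round, so are the resulting channel codes.*

*Proof:* Let the joint code for $k$ symbols have error probability $\epsilon_k\to0$. The type of the source block converges to $p$ in probability. Hence, for large $k$, there are types $q_k\to p$ given which the error probability is at most $2\epsilon_k$.

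Fix $\gamma\in(0,1)$. By (P1), take a code for the source channel of length $\lfloor(1-\gamma)k\rfloor$ with $\delta<\gamma$. For large $k$, each letter $x$ occurs in each codeword at most $(1-\gamma^2)kp(x)\le kq_k(x)$ times. Every codeword can therefore be padded to a sequence of length $k$ and type $q_k$.

A uniformly random permutation makes each padded codeword uniform on this type class. So there is one permutation for which the joint code, fed with the permuted codewords, has average error probability at most $2\epsilon_k$. The receivers run the joint decoders, undo the permutation and discard the padding. With probability tending to one, they now hold the outputs of the source channel. They hold its conference and decode. Letting $\gamma\to0$ completes the proof. ∎

### B. Necessity

If $S$ or $T$ is constant, then constant $U$ and $W$ give a point of $\mathcal G\cap\mathcal D$. Assume that neither is constant. The support of $p$ then contains two pairs that differ in both coordinates.

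Let $\mathcal N_m$ be the following network without links. Its inputs are the length-$m$ inputs of the source channel whose type is within $m^{-1/3}$ of $p$ in every coordinate, and its outputs are $s^m$ and $t^m$. For large $m$, every input contains the two pairs just mentioned. Exchanging them changes both outputs, so $\mathcal N_m$ can carry one common bit per use.

By Hoeffding's inequality, a source block of length $m$ fails to be an input with probability $\epsilon_m\le2|\mathcal S||\mathcal T|e^{-2m^{1/3}}$. Send each valid block uncoded, and send an arbitrary input in place of each invalid one. The locations and values of the invalid blocks have entropy at most
$$\eta_m=h_b(\epsilon_m)+m\epsilon_m\log(|\mathcal S||\mathcal T|)$$
per block, and $\eta_m\to0$. Compress them and send them as common bits. The source is thus admissible on $\mathcal N_m$ at rate $m\kappa_m$, where $\kappa_m=1/(1+\eta_m)\to1$.

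If $(a,b)$ is $r$-sufficient, there are $R^{(m)}\in\mathcal G$ with
$$m\kappa_mR^{(m)}\in\mathcal C_r(\mathcal N_m;m\kappa_ma,m\kappa_mb).$$
A length-$n$ code for $\mathcal N_m$ is a length-$mn$ code for the source channel whose average input distribution is within $m^{-1/3}$ of $p$. By (P2) and (P3), there are distributions $p^{(m)}\to p$ with
$$\kappa_mR^{(m)}\in\mathcal D_r(p^{(m)};\kappa_ma,\kappa_mb).$$
The sequence $R^{(m)}$ is bounded. By (P2) and the closedness of $\mathcal G$, each of its limit points lies in $\mathcal G\cap\mathcal D$.

### C. Evaluation of the condition

Suppose that $\mathcal G$ meets $\mathcal D$. Since $\mathcal D$ is closed under decreasing the rates, some $R_W$ satisfies (3). By (2),
$$\begin{aligned}
H(ST)+I(S;T|W)&\le\rho+H(ST|U)\\
&\le\sum_jI(U_j;A_j|U^{j-1})+H(ST|U)\\
&\le\sum_jI(U_j;ST|U^{j-1})+H(ST|U)=H(ST).
\end{aligned}$$
Equality must hold throughout. Hence $S\to W\to T$, the tuple $U$ is an $r$-turn protocol, $\rho=I(ST;U)$, and
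$$c_j\ge I(U_j;A_j|U^{j-1})-I(U_j;B_j|U^{j-1})=I(U_j;A_j|B_jU^{j-1}). \tag{8}$$
Summing (8) over odd $j$ gives $a\ge I(S;U|T)$, and summing over even $j$ gives $b\ge I(T;U|S)$. With $\rho=I(ST;U)$, the bounds (3) become
$$R_0\le I(ST;U),\qquad L(R)\le\mathbf h(S,T)+(I(T;U|S),\,I(S;U|T),\,0). \tag{9}$$
Substituting $R=R_W$ and using (2) gives the rest of (4).

Conversely, suppose that $U$ and $W$ are as in Theorem 2. Choose $c_j$ with equality in (8). Then (1) holds, $\rho=I(ST;U)$, and $R_W$ satisfies (9). Thus $R_W\in\mathcal G\cap\mathcal D$. ∎

## VI. Proof of Theorem 3

Let $K$ be the connected component containing $X$. It is a function of either output. For an input distribution $q$, put
$$e(q)=\big(\min\{H(Y_1)+C_{21},H(X)\},\;\min\{H(Y_2)+C_{12},H(X)\},\;H(X)\big).$$
All outer bounds below allow interactive codes, and all constructions are one-round. This will also prove the last sentence of the theorem.

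### A. Outer bounds

Let $M$ denote the messages or source blocks held by the transmitter, and let $Z=(Z_1^n,Z_2^n)$. List the link outputs in time order. Given $Y_1^n$ and the earlier outputs, each $Z_{2,t}$ is independent of $(M,Y_2^n)$, and each $Z_{1,t}$ carries at most $C_{21}$ bits about $M$. The symmetric statements also hold. Therefore
$$\begin{gathered}
I(M;Y_1^nZ)\le H(Y_1^n)+nC_{21},\qquad I(M;Y_2^nZ)\le H(Y_2^n)+nC_{12},\\
I(M;X^nZ)\le H(X^n).
\end{gathered}\tag{10}$$
Whenever $F\to(Y_1^n,G)\to Y_2^n$, we have $I(Y_1^n;Y_2^n|GF)\le I(Y_1^n;Y_2^n|G)$. Applying this fact and its mirror image to the successive link outputs gives
$$I(Y_1^n;Y_2^n|K^nZ)\le I(Y_1^n;Y_2^n|K^n). \tag{11}$$

Fano's inequality and (10) yield the cut-set bounds. Every $R\in\mathcal C(\mathcal N)$ has $L(R)\le e(q)$ for some $q$. Every source admissible at rate $\tau$ has $\tau\mathbf h(S,T)\le e(q)$ for some $q$.

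We also need the inequality
$$\lambda H(Y_2)+(1-\lambda)H(X)\le H(Y_2)+(1-\lambda)\,\mathbb E\log d(Y_2)\le\log\sum_{y_2}d(y_2)^{1-\lambda}. \tag{12}$$
Equality holds throughout for $p_\lambda$. If $\lambda<1$, it does so for no other distribution.

### B. Sources matched to the network

Given $q$, let
$$\theta_1=\min\Big\{1,\frac{C_{21}}{H(Y_2|Y_1)}\Big\},\qquad \theta_2=\min\Big\{1,\frac{C_{12}}{H(Y_1|Y_2)}\Big\},$$
with $\theta_i=1$ if its denominator vanishes. For $X^m$ drawn i.i.d. from $q$, define one source symbol by
$$S_m=(Y_1^m,X^{\lfloor\theta_1m\rfloor}),\qquad T_m=(Y_2^m,X^{\lfloor\theta_2m\rfloor}).$$
Then $\mathbf h(S_m,T_m)/m\to e(q)$.

**Lemma 2.** *(a) The source $(S_m,T_m)$ is admissible at rate $1/m$ with one-round codes.*

*(b) Suppose that $\max\{\theta_1,\theta_2\}=1$, or that $Y_1\to K\to Y_2$ under $q$. Then one-round codes approach every $R\ge0$ with $L(R)\le e(q)$.*

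*Proof:* (a) Transmit $X^m$ uncoded. Receiver 2 forwards a Slepian–Wolf description of its outputs in the first $\lfloor\theta_1m\rfloor$ positions of each source symbol. This takes $\lfloor\theta_1m\rfloor H(Y_2|Y_1)\le mC_{21}$ bits per source symbol, and nothing is sent if this number is zero. Receiver 1 acts symmetrically. The descriptions of one block are channel coded and sent during the next block. The final extra block and the coding slack occupy an arbitrarily small fraction of the channel uses.

(b) Define $U$ position by position. It equals $X$ in positions covered by both prefixes, $Y_2$ in those covered only by the prefix in $S_m$, $Y_1$ in those covered only by the prefix in $T_m$, and $K$ elsewhere. Then $U$ is a function of each of $S_m$ and $T_m$, and the hypothesis gives $S_m\to U\to T_m$.

Apply Lemma 1 with $r=1$, $U_1=U$ and $a=b=0$. It achieves, per source symbol, every $R$ with $L(R)\le\mathbf h(S_m,T_m)$ and $R_0\le H(U)$. The last restriction can be dropped. If $R_0>H(U)$, put the excess into both private messages. The new triple has the same first two coordinates of $L$, and its sum is at most $H(S_m)+H(T_m)-H(U)=H(S_mT_m)$. Now divide by $m$ and let $m\to\infty$. ∎

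### C. Sufficiency

*Condition (i):* Take joint codes of rate $\tau$, and put $W=(K^n,Z)$. The triple
$$R=\tfrac1k\big(I(S^kT^k;W),\,H(S^k|W),\,H(T^k|W)\big)$$
belongs to $\mathcal G(S,T)$. To see this, use the auxiliary variable $(W,J,S^{J-1},T^{J-1})$ with $J$ uniform on $\{1,\dots,k\}$.

Let $q$ give $K$ its time-averaged distribution and be uniform on the edges of each component. By (i), $Y_1\to K\to Y_2$ under $q$, and each $Y_i$ is uniform given $K$. Fano's inequality and (10) give
$$k(R_0+R_1)=I(S^kT^k;S^kW)\le I(S^kT^k;Y_1^nZ)+o(n)\le n\big(H_q(Y_1)+C_{21}\big)+o(n),$$
and similarly for $R_0+R_2$. Using (11) as well,
$$\begin{aligned}
k(R_0+R_1+R_2)&=H(S^kT^k)+I(S^k;T^k|W)\\
&\le H(X^n)+I(Y_1^n;Y_2^n|K^n)+o(n)\\
&=H(K^n)+H(Y_1^n|K^n)+H(Y_2^n|K^n)+o(n)\\
&\le nH_q(X)+o(n).
\end{aligned}$$
Passing to a subsequence, we obtain $R\in\mathcal G(S,T)$ and a distribution $q$ of the same form with $\tau L(R)\le e(q)$. Lemma 2(b) gives $\tau R\in\mathcal C(\mathcal N)$.

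*Conditions (ii) and (iii):* By symmetry, assume (ii). For a source admissible at rate $\tau$, take $q$ with $\tau\mathbf h(S,T)\le e(q)$.

There is a $\lambda$ with $H_\lambda(Y_2)\ge H_q(Y_2)$ and $H_\lambda(X)\ge H_q(X)$. If $H_q(Y_2)\le H_0(Y_2)$, take $\lambda=0$. Otherwise choose $\lambda$ with $H_\lambda(Y_2)=H_q(Y_2)$, which is possible because $Y_2$ is uniform under $p_1$. For $\lambda<1$, the second inequality follows from (12). For $\lambda=1$, both distributions make $Y_2$ uniform, and $p_1$ is conditionally uniform.

Let $R=(H(T),H(S|T),0)\in\mathcal G(S,T)$, so that $L(R)=(H(ST),H(T),H(ST))$.

* If $\lambda\le\lambda^*$, condition (ii) gives $\theta_1=1$ at $p_\lambda$. Hence $\tau L(R)\le e(p_\lambda)$.
* If $\lambda>\lambda^*$, then $\theta_1=\theta_2=1$ at $p_{\lambda^*}$, so all three coordinates of $e(p_{\lambda^*})$ equal $H_{\lambda^*}(X)$. Moreover, $\frac{d}{d\lambda}H_\lambda(X)=-\lambda\operatorname{Var}_\lambda(\ln d(Y_2))/\ln2\le0$. Hence $\tau L(R)\le e(p_{\lambda^*})$.

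In both cases, Lemma 2(b) gives $\tau R\in\mathcal C(\mathcal N)$.

### D. Necessity

Suppose that (i)–(iii) all fail. After exchanging the receivers if necessary, there is a $\lambda<1$ with
$$C_{12}<H_\lambda(Y_1|Y_2),\qquad C_{21}<H_\lambda(Y_2|Y_1). \tag{13}$$
Indeed, if $\lambda=0$ does not work, we may assume by symmetry that $C_{21}\ge H_0(Y_2|Y_1)$. Since (ii) fails, the second inequality holds for some $\lambda\in(0,\lambda^*]$. By continuity, it holds for some $\lambda<\lambda^*$. The first inequality then follows from the definition of $\lambda^*$.

Take $q=p_\lambda$, so that $\theta=\max\{\theta_1,\theta_2\}<1$. Let $t_0$ be the minimum of $\|\mathbf t(W)\|_1$ for the source $(Y_1,Y_2)\sim q$. The minimum is attained, by the cardinality bound on $W$.

We claim that $t_0>0$. If $\mathbf t(W)=0$, then $p(w|x)$ takes the same value on edges that share a vertex, so it is constant on components. Since $q$ has full support, the support of $X$ given $W=w$ is a union of components. By conditional independence, this support is also a product set. Every component would then be complete, and (i) would hold.

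The source $(S_m,T_m)$ consists of $m$ independent pairs $(E_t,F_t)$, at least $(1-\theta)m$ of which are distributed as $(Y_1,Y_2)$. For any $W$, put $W_t=(W,E^{t-1},F^{t-1})$. The chain rule and independence give
$$I(E^m;F^m|W)\ge\sum_tI(E_t;F_t|W_t),\qquad I(E^m;W|F^m)\ge\sum_tI(E_t;W_t|F_t),$$
and the same with $E$ and $F$ exchanged. Thus every $W$ for the source $(S_m,T_m)$ satisfies
$$\|\mathbf t(W)\|_1\ge(1-\theta)\,m\,t_0. \tag{14}$$

Assume that separation is optimal. By Lemma 2(a), identity (2) and the cut-set bound, for each $m$ there are $W^{(m)}$ and $q^{(m)}$ with
$$\tfrac1m\mathbf h(S_m,T_m)+\tfrac1m\mathbf t(W^{(m)})\le e(q^{(m)}).$$
By (14), a limit point $q'$ of $q^{(m)}$ satisfies $e(q')\ge e(q)$ and $e(q')\ne e(q)$. In view of (13), the inequality $e(q')\ge e(q)$ implies $H_{q'}(Y_2)\ge H_q(Y_2)$ and $H_{q'}(X)\ge H_q(X)$. Uniqueness in (12) forces $q'=q$, a contradiction. ∎

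## VII. Conclusion

We determined how much receiver cooperation makes joint source-channel coding unnecessary in two settings: for one source over all discrete memoryless BCs, and for one deterministic BC over all sources. Both answers use the three-message capacity region of the deterministic BC with a conference in alternating turns. Two cases remain open. One is the analogue of Theorem 2 for a single simultaneous exchange, for which the condition with $r=2$ is necessary. The other is the analogue of Theorem 3 when the BC itself is noisy.
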